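# The sharp threshold for improving the James–Stein estimator via $q$-number shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maruyama and Takemura proved that their $q$-number shrinkage estimator of a $p$-variate normal mean dominates the James–Stein estimator when its index satisfies $m\ge0.95\sqrt{p-2}$. We show that, for every $p\ge3$, the exact threshold for dominance lies between $\kappa\sqrt{p-2}-\beta$ and $\min\{\kappa\sqrt p-\beta,\ \kappa\sqrt{p-2}\}$. The constants $\kappa\approx0.9393$ and $\beta\approx0.478$ are explicit and best possible. We then extend the dominance result to an unknown scale. There the threshold is the same for all spherically symmetric error densities with finite variance, and we determine it to second order.

## 1. Introduction and main results

Suppose that $X\sim\mathcal N_p(\theta,I_p)$ with $p\ge3$, and that estimators of $\theta$ are compared through the risk $R(\theta,\hat\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2$. The estimator $X$ is inadmissible (Stein, 1956), and James and Stein (1961) improved on it by
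$$
\hat\theta_{\rm JS}=\Bigl(1-\frac1U\Bigr)X,\qquad U=\frac{\|X\|^2}{p-2}.
$$
This estimator is dominated in turn by its positive part (Baranchik, 1964) and by a generalized Bayes estimator (Kubokawa, 1991).

Write $[n]_q=(q^n-1)/(q-1)$, with $[n]_1=n$. Maruyama and Takemura (2026) introduced the smooth estimator
$$
\hat\theta_m=\frac{X}{[m+1]_{1/U}},\qquad m>0,
$$
and proved that it dominates $\hat\theta_{\rm JS}$ if $m\ge0.95\sqrt{p-2}$. Using the method of Maruyama and Takemura (2025), they reduced the comparison to $\theta=0$, where the two risks agree at an index $m(p)$. They bounded $m(p)$ uniformly for $p\ge40002$ and checked each smaller dimension by computer. They also found numerically, from a limiting equation, the first-order approximation $m(p)\approx0.9393\sqrt{p-2}$ for large $p$.

We locate $m(p)$ in every dimension to within $(p-2)^{-1/2}$. Let $Z\sim\mathcal N(0,1)$ and
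$$
k(y)=\frac{y^2}{\sinh^2y},\qquad Q(y)=y\coth y,\qquad F(a)=\mathrm E[k(aZ/2)].
$$
Since $F$ decreases on $(0,\infty)$, the equation $a^2=2F(a)$ has one positive root $a_*$. Put $M_k=\mathrm E[Z^2k(a_*Z/2)]$, $M_Q=\mathrm E[Z^2Q(a_*Z/2)]$ and
$$
\kappa=\frac{a_*}{\sqrt2},\qquad
\beta=1-\frac{\kappa^2(2M_Q+M_k)}{3(3\kappa^2-M_k)},\qquad
\gamma=\frac{2\kappa^2(M_Q-M_k)}{3(3\kappa^2-M_k)}.
$$
Numerically, $\kappa\approx0.9393$, $\beta\approx0.478$ and $\gamma\approx0.210$.

**Theorem 1.1.** *For every $p\ge3$, the estimator $\hat\theta_m$ dominates $\hat\theta_{\rm JS}$ if and only if $m\ge m(p)$, and*
$$
\kappa\sqrt{p-2}-\beta\;<\;m(p)\;<\;\min\bigl\{\kappa\sqrt p-\beta,\ \kappa\sqrt{p-2}\bigr\}.\tag{1.1}
$$

The equivalence is implicit in Maruyama and Takemura (2026), and the new assertion is (1.1). Its upper bound is smaller than $0.95\sqrt{p-2}$ in every dimension. The gap between its two sides tends to zero, so neither $\kappa$ nor $\beta$ can be improved. For example, $8.81<m(100)<8.92$, whereas the earlier condition requires $m>9.40$.

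Our second result removes the assumptions of normality and known scale. Let $(X,V)\in\mathbb R^p\times\mathbb R^\nu$ have density
$$
\sigma^{-(p+\nu)}f\Bigl(\frac{\|x-\theta\|^2+\|v\|^2}{\sigma^2}\Bigr)\tag{1.2}
$$
with finite second moments, where $\sigma$ and $f$ are unknown. This is the canonical form of a linear model with $\nu$ residual degrees of freedom. The loss is $\|\hat\theta-\theta\|^2/\sigma^2$. Define $\hat\theta_{\rm JS}$ and $\hat\theta_m$ as before, now with
$$
U=\frac{(\nu+2)\|X\|^2}{(p-2)\|V\|^2}.
$$

**Theorem 1.2.** *Let $p\ge3$, $\nu\ge1$ and $d=(p-2)(\nu+2)/(p+\nu)$. There is a number $m(p,\nu)$, not depending on $f$, such that $\hat\theta_m$ dominates $\hat\theta_{\rm JS}$ under (1.2) if and only if $m\ge m(p,\nu)$. It satisfies*
$$
0<m(p,\nu)<\kappa\sqrt d\tag{1.3}
$$
*and, uniformly in $p$ and $\nu$,*
$$
m(p,\nu)=\kappa\sqrt d-\beta+\gamma\,\frac{p-2}{p+\nu}+O(d^{-1/2}).\tag{1.4}
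$$

In particular, the choice $m=\sqrt d$ improves on the James–Stein estimator for all $f$ at once.

The closest earlier result for (1.2) is due to Maruyama (2003). He gave a generalized Bayes estimator that dominates $\hat\theta_{\rm JS}$ over a class of spherically symmetric distributions, and Lemma 2.1 below is in the spirit of that work. The reduction to the origin follows Maruyama and Takemura (2025), and the function $g$ in Section 2.2 comes from their 2026 paper.

No computer verification over dimensions is needed. The constants come from four Gaussian integrals, which are evaluated with error bounds in Lemma 2.4.

## 2. Proof

We take $\sigma=1$ and refer to the model of Theorem 1.1 as the case $\nu=\infty$, so that $m(p)=m(p,\infty)$. Put
$$
n=m+1,\quad r=\frac{p-2}2,\quad s=\frac{\nu+2}2,\quad c=\frac rs,\quad \varepsilon=\frac r{r+s},\quad \rho=\frac{rs}{r+s}=\frac d2 .
$$
For $\nu=\infty$ this means $c=\varepsilon=0$ and $\rho=r$. In all cases $d\ge3/4$. The auxiliary lemmas are collected in Section 2.8.

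### 2.1. Reduction to the origin

Let $\psi(u)=1/[n]_u$ and $\Delta(\theta)=R(\theta,\hat\theta_{\rm JS})-R(\theta,\hat\theta_m)$. Since $\hat\theta_m=\hat\theta_{\rm JS}+\psi(U)X/U$,
$$
\Delta(\theta)=\mathrm E_\theta\Bigl[-\frac{2\psi(U)}UX^\top(X-\theta)+\frac{2\psi(U)-\psi(U)^2}{U^2}\|X\|^2\Bigr].
$$
For finite $\nu$, let $\bar f(t)=\frac12\int_t^\infty f$, and let $\bar{\mathrm E}_\theta$ denote integration against the finite measure $\bar f(\|x-\theta\|^2+\|v\|^2)\,\mathrm dx\,\mathrm dv$. For $\nu=\infty$, let $\bar{\mathrm E}_\theta=\mathrm E_\theta$. Integration by parts gives the usual Stein identities (see Brandwein and Strawderman, 2012):
$$
\begin{aligned}
\mathrm E_\theta[\eta(U)X^\top(X-\theta)]&=\bar{\mathrm E}_\theta[p\,\eta(U)+2U\eta'(U)],\\
\mathrm E_\theta[\eta(U)\|V\|^2]&=\bar{\mathrm E}_\theta[\nu\,\eta(U)-2U\eta'(U)].
\end{aligned}
$$
We use the first with $\eta=\psi/u$. For finite $\nu$ we have $\|X\|^2=cU\|V\|^2$, and we use the second with $\eta=c(2\psi-\psi^2)/u$.

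All terms are integrable. The integrands on the right are $O(1+1/U)$, because $\psi$ and $\psi'$ are bounded. Since $\bar f$ is non-increasing, rearrangement in $x$ gives $\bar{\mathrm E}_\theta[1/U]\le\bar{\mathrm E}_0[1/U]<\infty$. For the left sides, use $\mathrm E_\theta[\|X\|^2/U^2]=(p-2)\bar{\mathrm E}_\theta[1/U]$, which follows from Tonelli's theorem, and the Cauchy–Schwarz inequality.

We obtain $\Delta(\theta)=\bar{\mathrm E}_\theta[D(U)]$, where
$$
D(u)=\frac{\psi(u)^2}u\Bigl[4\{1+c(1-\psi(u))\}\,u\frac{\mathrm d}{\mathrm du}[n]_u-(p-2)\Bigr].
$$
From $[n]_u=n\int_0^1(1-x+xu)^m\mathrm dx$ we get
$$
u\frac{\mathrm d}{\mathrm du}[n]_u=nm\int_0^1\frac{xu}{1-x+xu}(1-x+xu)^m\,\mathrm dx,
$$
which increases strictly from $0$ to $\infty$. The function $1-\psi$ is also positive and increasing. Hence $D$ has a single zero $u_0$, where its sign changes from $-$ to $+$.

Let $L_\theta$ be the density of the law of $U$ under $\bar{\mathrm E}_\theta$ with respect to its law under $\bar{\mathrm E}_0$. For $\theta\ne0$ it is non-decreasing and non-constant, by Lemma 2.1. Therefore
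$$
\Delta(\theta)-L_\theta(u_0)\Delta(0)=\bar{\mathrm E}_0\bigl[D(U)\{L_\theta(U)-L_\theta(u_0)\}\bigr]>0 .
$$
Thus $\hat\theta_m$ dominates $\hat\theta_{\rm JS}$ if and only if $\Delta(0)\ge0$.

Since $[n]_q$ increases strictly with $n$, the difference $\Delta(0)$ is strictly increasing in $m\ge0$. It is continuous, and it is negative at $m=0$, where $D(u)=-(p-2)/u$. We show in Section 2.5 that it is positive at $m=\kappa\sqrt d$. Its unique zero is the threshold $m(p,\nu)$.

### 2.2. Two expressions for the risk difference

Let
$$
J(t)=1-\varepsilon+\varepsilon e^t,\qquad \Lambda(t)=\rho\int_0^t\frac{e^x-1}{J(x)}\mathrm dx,\qquad h_0=\frac{e^{-\Lambda}}{N},\qquad N=\int_{\mathbb R} e^{-\Lambda(t)}\mathrm dt .
$$
Then $e^{-\Lambda}$ equals $e^{rt}J^{-(r+s)}$ for finite $\nu$, and $e^{r(1+t-e^t)}$ for $\nu=\infty$. So $N$ is a beta or gamma integral.

We use Binet's formula: for $\operatorname{Re}z>0$,
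$$
\log\Gamma(z)=(z-\tfrac12)\log z-z+\tfrac12\log2\pi+\mu(z),\qquad
\mu(z)=\int_0^\infty\frac{Q(x/2)-1}{x^2}e^{-zx}\mathrm dx,\tag{2.1}
$$
where $0<\{Q(x/2)-1\}/x^2\le1/12$. It gives $N=\sqrt{2\pi/\rho}\,e^{\mu(r)+\mu(s)-\mu(r+s)}$, and hence
$$
\sqrt{2\pi/\rho}\le N\le\sqrt{2\pi/\rho}\;e^{1/(12\rho)}.\tag{2.2}
$$

Subtracting the two losses at the origin gives
$$
\Delta(0)=\mathrm E_0\Bigl[\frac{\|X\|^2}{U^2}g(U)\Bigr],\qquad g(u)=(1-2u^n)\psi(u)^2 .
$$
For finite $\nu$, the variable $cU/(1+cU)=\|X\|^2/(\|X\|^2+\|V\|^2)$ has the $\mathrm{Beta}(r+1,s-1)$ law and is independent of $\|X\|^2+\|V\|^2$. For $\nu=\infty$, $rU$ has the gamma law with shape $r+1$ and unit scale. In both cases $\Delta(0)$ is a positive multiple of
$$
\mathcal D(m)=d\,n^2\int_{\mathbb R} g(e^t)\frac{h_0(t)}{J(t)}\mathrm dt .
$$
Thus $\mathcal D(m)$ has the sign of $m-m(p,\nu)$, and the threshold does not depend on $f$.

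We use two forms of $g$. The first is
$$
g(e^t)=\frac{(e^t-1)^2}2\Bigl\{1-\coth\frac{nt}2-\frac1{2\sinh^2(nt/2)}\Bigr\}.\tag{2.3}
$$
The second is $g(u)=(1-u)\psi(u)-u^n\psi(u)^2$. Since $h_0'=\rho(1-e^t)h_0/J$, its first term can be integrated by parts. This gives
$$
\mathcal D(m)=n^2A-dK,\qquad A=\int\chi(t)h_0(t)\,\mathrm dt,\qquad K=\int\frac{k(nt/2)}{k(t/2)}h_1(t)\,\mathrm dt,\tag{2.4}
$$
where $h_1=e^th_0/J$ and
$$
\chi(t)=-2e^t\psi'(e^t)=\frac{e^{-mt}-1+m(e^t-1)}{2\sinh^2(nt/2)}>0 .
$$
The function $h_1$ is a probability density, because $e^t/J=1+(1-\varepsilon)\Lambda'/\rho$.

### 2.3. A lower bound of $A$

Subscripts $e$ and $o$ denote even and odd parts. Let $t>0$ and $x=2\sinh(t/2)\ge t$. By Part 2 of Lemma 2.2 and the weighted AM–GM inequality,
$$
\chi_e(t)=\frac mn\Bigl\{\frac mn\frac{k(nt/2)}{k(mt/2)}+\frac1n\frac{k(nt/2)}{k(t/2)}\Bigr\}\ge\frac mne^{-mt^2/4}\ge\frac mne^{-mx^2/4}.
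$$
We also have
$$
\frac{|\chi_o(t)|}{\chi_e(t)}=\frac{|\sinh mt-m\sinh t|}{\cosh mt-1+m(\cosh t-1)}\le\frac{|m-1|\,t}2 .
$$
To see this, clear the denominator and compare the coefficients of $t^{2j+1}$, using $1+m+\dots+m^{2j-1}\le j(1+m^{2j-1})$.

Next,
$$
\Lambda''(t)=\rho\{\cosh(t/2)+(2\varepsilon-1)\sinh(t/2)\}^{-2}\in[\rho e^{-|t|},\rho e^{|t|}]\qquad(t\in\mathbb R).\tag{2.5}
$$
For $t>0$, the odd part of $\Lambda''$ is therefore at most $\rho\sinh t$ in absolute value. The even part is a convex function of $\varepsilon$ that equals $\rho\cosh t$ at $\varepsilon=0$ and $\varepsilon=1$. Integrating twice yields
$$
\Lambda_e(t)\le\rho(\cosh t-1)=\frac{\rho x^2}2,\qquad |\Lambda_o(t)|\le\rho(\sinh t-t)\le\frac{\rho x^3}6 .
$$

By Jensen's inequality with weights $\chi(\pm t)/\{2\chi_e(t)\}$, the even part of $\chi e^{-\Lambda}$ is at least $\chi_e\exp(-\Lambda_e-\chi_o\Lambda_o/\chi_e)$. Moreover, $\mathrm dt/\mathrm dx=(1+x^2/4)^{-1/2}\ge e^{-x^2/8}$. With $B=1+(2m+1)/(2d)$, these bounds give
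$$
A\ge\frac m{nN}\int_{\mathbb R}\exp\Bigl(-\frac{\rho Bx^2}2-\frac{|m-1|\rho x^4}{12}\Bigr)\mathrm dx .
$$
Applying Jensen's inequality under $\mathcal N(0,1/(\rho B))$ and then (2.2), we obtain
$$
A\ge\frac m{n\sqrt B}\exp\Bigl(-\frac1{6d}-\frac{|m-1|}{2dB^2}\Bigr).\tag{2.6}
$$

### 2.4. An upper bound of $K$

Define $\Lambda_1$, $\varepsilon_1$ and $\rho_1$ by replacing $r$ with $r+1$ in $\Lambda$, $\varepsilon$ and $\rho$. Then $h_1$ is proportional to a translate of $e^{-\Lambda_1}$.

Write $\{\Lambda_1\le y\}=[-t_-,t_+]$ and $x=(t_++t_-)/2$. We have $\rho_1/\Lambda_1'(t)=\varepsilon_1+1/(e^t-1)$, and $\coth$ is convex on $(0,\infty)$. Hence
$$
\frac{\mathrm dx}{\mathrm dy}=\frac{\coth(t_+/2)+\coth(t_-/2)}{4\rho_1}\ge\frac{\coth(x/2)}{2\rho_1}.
$$
Let $y(x)$ be the inverse function, and put $\zeta=\{2\log\cosh(x/2)\}^{1/2}$. The last inequality says that $2\rho_1\zeta^2-y(x)$ is non-decreasing in $x>0$.

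The symmetric decreasing rearrangement $h_1^*$ of $h_1$ is proportional to $e^{-y(|x|)}$. The Jacobian $\mathrm dx/\mathrm d\zeta=2\zeta(1-e^{-\zeta^2})^{-1/2}$ is increasing. Under $h_1^*$, the density of $\zeta$ is therefore $e^{-2\rho_1\zeta^2}$ times an increasing function. It follows that $\zeta$ is stochastically larger than $|Z|/(2\sqrt{\rho_1})$.

Let $\lambda=\sqrt{n^2-1}$. The ratio $k(nt/2)/k(t/2)$ decreases in $|t|$. The Hardy–Littlewood rearrangement inequality and Part 3 of Lemma 2.2 now give
$$
K\le\int\frac{k(nx/2)}{k(x/2)}h_1^*(x)\,\mathrm dx\le\int k(\lambda\zeta)h_1^*(x)\,\mathrm dx\le F\Bigl(\frac\lambda{\sqrt{\rho_1}}\Bigr).
$$
Since $F(a_*)=\kappa^2$, we conclude that
$$
K\le\kappa^2\qquad\text{whenever}\qquad m(m+2)\ge2\kappa^2\rho_1.\tag{2.7}
$$

### 2.5. Dominance at $m=\kappa\sqrt d$

Let $m=\kappa\sqrt d$. We have $\rho_1-\rho\le(1-\varepsilon)^2$ and $d\ge1-\varepsilon$. Hence $m\ge\kappa^2(\rho_1-\rho)$, and (2.7) gives $dK\le m^2$.

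Put $x=1/m$, so that $0<x\le1.23$ and $B=1+\kappa^2(x+x^2/2)$. By Lemma 2.4, $0.88<\kappa^2<0.9$. In view of (2.4) and (2.6), the inequality $\mathcal D(m)>0$ will follow from
$$
-\frac12\log\Bigl(0.45+\frac{0.55}{(1+x)^2}\Bigr)>0.15x^2+\frac{0.45\,x|1-x|}{B^2}.
$$

For $x\le1$, use $-\log z\ge1-z$ and $B^2\ge1+x$. The left side minus the right side is then at least
$$
\frac x{(1+x)^2}\{0.1+0.125x+0.15x^2(1-x)\}>0 .
$$
For $1\le x\le1.23$, the left side is at least $-\frac12\log0.5875>0.265$. Since $B>2$ there, the right side is below $0.26$.

This proves (1.3), including the case $\nu=\infty$.

### 2.6. The two-sided bound of $m(p)$

In this section $\nu=\infty$. Put $\delta=r^{-1/2}$, $a=n\delta$ and
$$
G(a)=a^2-2F(a),\qquad H(a)=2a\,\mathrm E[(Z^2-Z^4/6)Q(aZ/2)].
$$

#### 2.6.1. An expansion with an explicit remainder

Under $h_0$, the variable $e^t$ has a gamma law with mean $1$ and variance $1/r$. Let $T$ have the probability density $r(e^t-1)^2h_0(t)$, and let $\Phi$ be the characteristic function of $Y=T/\delta$. By (2.3),
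$$
\frac{\mathcal D(m)}r=\mathrm E\Bigl[a^2-a^2\coth\frac{aY}2-\frac{a^2}{2\sinh^2(aY/2)}\Bigr].
$$
The first two gamma moments give $\mathrm E[\coth(T/2)]=1$ and $\mathrm E[\sinh^{-2}(T/2)]=4r$.

Let $b_a(w)=1/(e^{2\pi w/a}-1)$. Legendre's integral and its derivative in $y$ read
$$
\begin{aligned}
a\coth\frac{ay}2&=\frac2y+4\int_0^\infty b_a(w)\sin wy\,\mathrm dw,\\
\frac{a^2}{2\sinh^2(ay/2)}&=\frac2{y^2}-4\int_0^\infty b_a(w)\,w\cos wy\,\mathrm dw .
\end{aligned}\tag{2.8}
$$
Subtract the same identities with $\delta$ in place of $a$, and take expectations. The result is
$$
\frac{\mathcal D(m)}r=a^2-a\delta-2+4\int_0^\infty(b_a-b_\delta)(w)\{w\operatorname{Re}\Phi(w)-a\operatorname{Im}\Phi(w)\}\,\mathrm dw .
$$

We replace $\Phi$ by
$$
\Phi_0(w)=\mathrm E\bigl[Z^2\{1+\delta(Z-Z^3/6)\}e^{iwZ}\bigr]
=e^{-w^2/2}\Bigl\{1-w^2+i\delta\Bigl(\frac w2+\frac{2w^3}3-\frac{w^5}6\Bigr)\Bigr\}
$$
and evaluate the resulting integral by (2.8). This gives
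$$
\mathcal D(m)=rG(a)-\sqrt r\,H(a)+R_1+R_2,\tag{2.9}
$$
where $R_1=r\{2F(\delta)-2+a(H(\delta)-\delta)\}$ and $R_2$ is the contribution of $\Phi-\Phi_0$.

By the first parts of Lemmas 2.2 and 2.4,
$$
-\frac16\le R_1\le-\frac16+\frac{\delta^2}{40}+\frac{a\delta}9.\tag{2.10}
$$
For $R_2$, note that $0\le b_a-b_\delta\le b_a$ and $\sqrt{a^2+w^2}\le a+w^2/(2a)$. Lemma 2.3 then gives
$$
|R_2|\le4\int_0^\infty b_a(w)\Bigl(a+\frac{w^2}{2a}\Bigr)\Bigl(\frac{\delta w}{12}+\frac{w^2}8+\frac{13w^4}{24}\Bigr)\mathrm dw .
$$
Here $4\int_0^\infty w^jb_a(w)\,\mathrm dw=a^{j+1}I_j$, with $I_j=4\,j!\sum_{l\ge1}(2\pi l)^{-j-1}$. The values needed are
$$
I_1=\tfrac16,\quad I_2<0.0388,\quad I_3=\tfrac1{60},\quad I_4<0.0102,\quad I_6<0.0076 .
$$
Therefore
$$
|R_2|\le0.015\,\delta a^3+0.0055\,a^4+0.0076\,a^6.\tag{2.11}
$$

Write $n=a_*\sqrt r+\tau$ with $\tau>0$, so that $a=a_*+\tau\delta$. Put $\tau_*=1-\beta$, which equals $H(a_*)/G'(a_*)$ by Lemma 2.4. Taylor's theorem turns (2.9) into
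$$
\mathcal D(m)=\sqrt r\,(\tau-\tau_*)G'(a_*)+\frac{\tau^2}2G''(\tilde a)-\tau\overline{H'}+R_1+R_2,\tag{2.12}
$$
where $\tilde a\in(a_*,a)$ and $\overline{H'}$ is the average of $H'$ over $[a_*,a]$. The bounds on $G$, $H$ and $\tau_*$ used below all come from Lemma 2.4.

#### 2.6.2. The upper bound

Let $p\ge7$ and $m=\kappa\sqrt p-\beta$. Then $\tau=\tau_*+a_*(\sqrt{r+1}-\sqrt r)$, and $r\ge5/2$ implies
$$
\sqrt r(\tau-\tau_*)=\frac{a_*}{1+\sqrt{1+1/r}}>0.608,\qquad\tau<0.908,\qquad\delta<0.633,\qquad a<1.903 .
$$
Consequently $\overline{H'}\le1+(a_*^2+a_*a+a^2)/9<1.88$, and (2.11) gives $|R_2|<0.5$. The function $\frac56\tau^2-1.88\tau$ decreases on $[0,0.908]$ and exceeds $-1.03$ there. By (2.10) and (2.12),
$$
\mathcal D(m)>0.608\times2.94-1.03-\tfrac16-0.5>0 .
$$

For $p=5,6$, we use (2.4), (2.6) and (2.7), in which $2\rho_1=p$. At $(p,m)=(5,1.6)$ they give $n^2A>2.9>3\kappa^2\ge dK$. At $(p,m)=(6,1.8)$ they give $n^2A>3.6>4\kappa^2\ge dK$. In both cases $m(p)<m<\kappa\sqrt p-\beta$.

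For $p=3,4$ we have $\kappa\sqrt{p-2}<\kappa\sqrt p-\beta$, so Section 2.5 suffices.

#### 2.6.3. The lower bound

Let $p\ge5$ and $m=\kappa\sqrt{p-2}-\beta$. Then $\tau=\tau_*$, $\delta<0.82$ and $a<1.76$. By (2.10) and (2.11), $R_1<0.02$ and $|R_2|<0.35$. Since $\overline{H'}\ge H'(a_*)>1.47$, equation (2.12) gives
$$
\mathcal D(m)<\tfrac76(0.523)^2-1.47\times0.521+0.02+0.35<0 .
$$

For $p=3$ and $p=4$, the number $\kappa\sqrt{p-2}-\beta$ is less than $1/2$ and $1$, respectively. Since $R(0,\hat\theta_{\rm JS})=2$, it is enough to show that the risk at the origin exceeds $2$ at these indices.

Let $p=3$ and $W\sim\chi_5^2$. The function $q\mapsto[3/2]_q$ is positive and concave, so its inverse square is convex. Since $\mathrm E[1/W]=1/3$, Jensen's inequality gives
$$
R(0,\hat\theta_{1/2})=3\,\mathrm E\bigl[[3/2]_{1/W}^{-2}\bigr]\ge3\,[3/2]_{1/3}^{-2}>2.04 .
$$
For $p=4$,
$$
R(0,\hat\theta_1)=2\int_0^\infty\frac{x^4e^{-x}}{(1+x)^2}\mathrm dx=8-10\int_0^\infty\frac{e^{-x}}{1+x}\mathrm dx>2,
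$$
because the last integral is the Euler–Gompertz constant $0.5963\ldots$. This proves Theorem 1.1. ∎

### 2.7. The expansion of $m(p,\nu)$

It remains to prove (1.4). By (1.3), we may assume that $d$ is large. Now put $\delta=\rho^{-1/2}$ and $a=n\delta$. All estimates in this section are uniform in $a\in[1,2]$ and $\varepsilon\in[0,1]$.

With $t=\delta z$ and $y=az/2$, equation (2.3) gives
$$
\frac{\mathcal D(m)}{\rho}=2\int\{2y^2-2yQ(y)-k(y)\}\,\omega(z)\,\mathrm dz,\qquad
\omega(z)=\delta\Bigl(\frac{e^t-1}t\Bigr)^2\frac{h_0(t)}{J(t)} .
$$
For $|t|\le1$ we have $\Lambda(t)=\rho\{t^2/2+(1-2\varepsilon)t^3/6+O(t^4)\}$. Let $\varphi$ be the standard normal density. By (2.2), for $|z|\le\delta^{-1/3}$,
$$
\omega(z)=\varphi(z)\Bigl[1+\delta\Bigl\{(1-\varepsilon)z-\frac{1-2\varepsilon}6z^3\Bigr\}+O\bigl(\delta^2(1+z^6)\bigr)\Bigr].
$$
By (2.5), $\Lambda(t)\ge\rho\min(t^2,|t|)/3$. Hence $\omega(z)\le\exp\{3\delta|z|-\min(z^2,|z|/\delta)/3\}$, and the region $|z|>\delta^{-1/3}$ contributes $O(\delta^2)$.

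We integrate, using parity and the identity (2.13) below, and obtain
$$
\frac{\mathcal D(m)}\rho=G(a)-\delta\Bigl\{H(a)+\frac{2a\varepsilon}3\mathrm E[Z^2(Q-k)(aZ/2)]\Bigr\}+O(\delta^2).
$$
Since $G(a_*)=0$ and $G'\ge2$ on $[1,2]$, the zero of $\mathcal D$ satisfies
$$
a=a_*+\delta\,\frac{H(a_*)+2a_*\varepsilon(M_Q-M_k)/3}{G'(a_*)}+O(\delta^2)=a_*+\delta(1-\beta+\gamma\varepsilon)+O(\delta^2).
$$
As $m=a/\delta-1$ and $\varepsilon=(p-2)/(p+\nu)$, this is (1.4). Theorem 1.2 is proved. ∎

### 2.8. Lemmas

**Lemma 2.1.** *For $\theta\ne0$, the likelihood ratio $L_\theta$ of Section 2.1 is non-decreasing and non-constant.*

*Proof.* For $\nu=\infty$, this is the monotone likelihood ratio property of the noncentral chi-square distribution.

Let $\nu$ be finite, and put $l=p+\nu-1$. The statistic $U$ is an even function of the direction $\xi$ of $(X,V)$. Set $b=|\xi^\top(\theta,0)|$. Under $\bar{\mathrm E}_\theta$, the density of the direction, averaged over $\pm\xi$, is
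$$
\ell(b)=\frac12\int_{\mathbb R}|x|^l\,\bar f(x^2-2bx+\|\theta\|^2)\,\mathrm dx
=\frac14\int_{\mathbb R}\bigl(|x+b|^l+|x-b|^l\bigr)\bar f(x^2+\|\theta\|^2-b^2)\,\mathrm dx .
$$
Both factors of the last integrand are non-decreasing in $b\in[0,\|\theta\|)$, and the first is strictly increasing.

Under $\bar{\mathrm E}_0$ the direction is uniform. In that case $b=\|\theta\|\{cU/(1+cU)\}^{1/2}S$, where $S$ is the absolute cosine of the angle between $X$ and $\theta$, and $S$ is independent of $U$. Hence $L_\theta(u)$ is a positive multiple of
$$
\mathrm E\bigl[\ell\bigl(\|\theta\|\{cu/(1+cu)\}^{1/2}S\bigr)\bigr].
$$
This function is non-decreasing, and it is strictly increasing where it is positive. ∎

**Lemma 2.2.**

1. *We have $Q^2=y^2+k$, $yQ'=Q-k$ and $yk'=2k(1-Q)$. On $(0,\infty)$, $Q$ increases, while $k$, $(Q-1)/y^2$ and $(1-k)/y^2$ decrease. Moreover, $|k''|\le2/3$ and $0\le k-1+y^2/3\le y^4/15$.*
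2. *For $0\le x\le y$, $\ k(y)/k(x)\ge k(\sqrt{y^2-x^2})\ge e^{-(y^2-x^2)/3}$.*
3. *For $n>1$ and $\lambda=\sqrt{n^2-1}$, the ratio $k(ny)/k(y)$ decreases in $|y|$ and is at most $k(\lambda\sqrt{2\log\cosh y})$.*

*Proof.* [Parts 1 and 2] The three identities are direct computations. We use the expansions
$$
k(y)=\prod_{j\ge1}\Bigl(1+\frac{y^2}{\pi^2j^2}\Bigr)^{-2},\qquad Q(y)=1+\sum_{j\ge1}\frac{2y^2}{y^2+\pi^2j^2}.
$$
The product shows that $k$ is a decreasing convex function of $y^2$. Together with the series, this gives the monotonicity statements. Part 2 holds factor by factor.

The product also shows that $k$ is the characteristic function of a sum of independent Laplace variables. Since $k(y)=1-y^2/3+y^4/15-\cdots$, the remaining bounds follow from the corresponding bounds for the cosine.

[Part 3] For $y>0$, put
$$
t=\tanh y,\qquad \zeta=\sqrt{2\log\cosh y}\ge t,\qquad P=\frac{k(ny)}{k(y)},\qquad q=nt\coth ny.
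$$
By Parts 2 and 1,
$$
(1-t^2)(1-P)\le(1-t^2)\{1-k(\lambda y)\}\le\frac{(1-t^2)y^2}{t^2}\{1-k(\lambda t)\}\le1-k(\lambda t).
$$
Hence $q^2=n^2t^2+(1-t^2)P\ge\lambda^2t^2+k(\lambda t)=Q(\lambda t)^2$. Using Part 1 again,
$$
-\frac12\frac{\mathrm d}{\mathrm dy}\log P=\frac{q-1}t\ge\frac{Q(\lambda t)-1}t\ge\frac{t\{Q(\lambda\zeta)-1\}}{\zeta^2}=-\frac12\frac{\mathrm d}{\mathrm dy}\log k(\lambda\zeta)\ge0 .
$$
Integrating from $0$ proves the claim. ∎

**Lemma 2.3.** *In the notation of Section 2.6, for $r\ge1/2$ and $w\ge0$,*
$$
|\Phi(w)-\Phi_0(w)|\le\delta^2\Bigl(\frac{\delta w}{12}+\frac{w^2}8+\frac{13w^4}{24}\Bigr).
$$

*Proof.* Put $v=\delta w$. The gamma integral and (2.1) give
$$
\Phi(w)=\frac{\Gamma(r+irv)}{\Gamma(r)\,r^{irv}}(1+iv-w^2)=e^SP,
$$
where
$$
\begin{aligned}
S&=r\{(1+iv)\log(1+iv)-iv\}+\mu(r+irv)-\mu(r),\\
P&=(1+iv)^{1/2}-w^2(1+iv)^{-1/2}.
\end{aligned}
$$
Let $S_0=-w^2/2+i\delta w^3/6$, $P_0=1-w^2$ and $P_1=w(1+w^2)/2$. Taylor's theorem in $v$, together with the bound on the kernel in (2.1), yields
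$$
|S-S_0|\le\frac{\delta^2(w^4+\delta w)}{12},\qquad|P-P_0-i\delta P_1|\le\frac{\delta^2(w^2+3w^4)}8 .
$$

We have $|e^SP|=|\Phi|\le1$. Since $\delta^2\le2$, we also have $|P|^2\le(1-w^2)^2+v^2\le1+w^4\le e^{w^2}$, so $|e^{S_0}P|\le1$. It follows that $|\Phi-e^{S_0}P|\le|S-S_0|$.

Finally, $\Phi_0=e^{-w^2/2}\{P_0+i\delta(P_1+P_0w^3/6)\}$, and therefore
$$
|e^{S_0}P-\Phi_0|\le\delta^2e^{-w^2/2}\Bigl\{\frac{w^2+3w^4}8+\frac{P_1w^3}6+\frac{|P_0|w^6}{72}\Bigr\}\le\delta^2\Bigl(\frac{w^2}8+\frac{11w^4}{24}\Bigr).
$$
The last step uses $|P_0|\le1+w^2$ and $e^{w^2/2}\ge1+w^2/2+w^4/8$. Adding the two errors proves the lemma. ∎

**Lemma 2.4.**

1. *For $a\ge0$, we have $G'(a)\ge2a$ and $5/3\le G''(a)\le7/3$. The function $H'$ is increasing, and $1\le H'(a)\le1+a^2/3$.*
2. *$G'(a_*)=2(3\kappa^2-M_k)/a_*$ and $H(a_*)=a_*(2M_Q+M_k)/3$.*
3. *$1.3283<a_*<1.32833$, $\ 0.521<1-\beta<0.523$, $\ G'(a_*)>2.94$ and $H'(a_*)>1.47$.*

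*Proof.* [Parts 1 and 2] Inside expectations, $k$ and $Q$ are evaluated at $aZ/2$. The bounds on $G$ follow from $F'\le0$ and $|k''|\le2/3$. Gaussian integration by parts and Part 1 of Lemma 2.2 give
$$
aF'(a)=\mathrm E[(Z^2-1)k],\quad\mathrm E[Z^4Q]=\mathrm E[Z^2(4Q-k)],\quad\mathrm E[Z^4k]=\mathrm E[Z^2(5k-2kQ)].\tag{2.13}
$$
Thus $H(a)=a\,\mathrm E[Z^2(2Q+k)]/3$, and Part 2 follows.

Differentiating, we find $H'(a)=\mathrm E[Z^2\eta(aZ/2)]/3$, where
$$
\eta=4Q+k-2kQ=3+(Q-1)(4-2k)+(1-k).
$$
This function increases in $|y|$ from $\eta(0)=3$. Also,
$$
9+4y^2-3\eta=(2Q-3)^2+k(6Q-7)\ge0 .
$$
The inequality is clear if $Q\ge7/6$. Otherwise $k\le1$ shows that the expression is at least $2(2Q-1)(Q-1)\ge0$. Hence $3\le\eta\le3+4y^2/3$, which proves Part 1.

[Part 3] We use Theorem 5.1 of Trefethen and Weideman (2014) with unit step. Suppose $h$ is analytic in $|\operatorname{Im}z|<3$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M$ on every horizontal line in this strip. Then
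$$
\Bigl|\int_{\mathbb R}h-\sum_{j\in\mathbb Z}h(j)\Bigr|\le\frac{2M}{e^{6\pi}-1}.
$$

Take $a=1.3283$, and write $x=\operatorname{Re}z$. In the strip, the product formula gives $|k(az/2)|\le(2/\sin2)^2<5$. We also have $|z|^2\le x^2+9$, $|Q(az/2)|^2\le x^2+9$ and $|\varphi(z)|\le e^{9/2}\varphi(x)$. The quadrature errors for $\mathrm E[k]$, $\mathrm E[Z^2k]$, $\mathrm E[Z^2Q]$ and $\mathrm E[Z^4k]$ are therefore below $6\cdot10^{-6}$, $6\cdot10^{-5}$, $4\cdot10^{-5}$ and $6\cdot10^{-4}$, respectively.

We have $\varphi(0)=0.39894228$, and the other nodes are as follows.

| $j$ | $2\varphi(j)$ | $k(aj/2)$ | $Q(aj/2)$ |
|---|---|---|---|
| 1 | 0.48394145 | 0.865084 | 1.142882 |
| 2 | 0.10798193 | 0.572946 | 1.528832 |
| 3 | 0.00886370 | 0.306562 | 2.067950 |
| 4 | 0.00026766 | 0.140446 | 2.682903 |
| 5 | 0.00000297 | 0.057716 | 3.329429 |

The terms with $|j|\ge6$ add less than $2\cdot10^{-6}$ to each sum. Hence $F(1.3283)=0.882215\pm10^{-5}$, and $-7\cdot10^{-5}<G(1.3283)<0$. Since $G'(a)\ge2a$, this gives the stated interval for $a_*$.

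As $|k'|\le1$ and $|Q'|\le1$, moving from $a=1.3283$ to $a_*$ changes an integral with weight $Z^j$ by at most $1.5\cdot10^{-5}\,\mathrm E|Z|^{j+1}$. We obtain
$$
M_k=0.69118\pm10^{-4},\qquad M_Q=1.39014\pm10^{-4},\qquad\mathrm E[Z^4k(a_*Z/2)]=1.6384\pm10^{-3}.
$$
The remaining claims follow from Part 2 and from the identity $3H'(a_*)=4M_Q-4M_k+\mathrm E[Z^4k(a_*Z/2)]$, which is a consequence of (2.13). ∎
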